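# Superlinear Convergence of Randomized Two-Sided Block Lanczos Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sided block Lanczos algorithm approximates eigenvalues and transfer functions of non-Hermitian matrices by a three-term recurrence. It has no minimization property, and from a bad start it can break down or diverge. We prove that with Gaussian starting blocks it converges for every block size and every square matrix, diagonalizable or not. After an explicit initial phase, the error decays at the squared Green's function rate of a convex set containing the unwanted spectrum. This is the direct analogue of the Hermitian Chebyshev rate. With block size $b$, the deflation cost of the eigenvalues outside the set is divided by $b$. It follows that convergence is superlinear when the singular values decay. If $\sigma_j\le j^{-\tau}$, the eigenvalue error after $q$ iterations is at most $(\mathcal Cq^{-\tau})^{2q}$, and at most $(\mathcal C(bq)^{-\tau})^{2q}$ for diagonalizable matrices.

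## I. Introduction

Large non-Hermitian eigenvalue problems arise in stability analysis, Markov chains and model reduction. The two-sided Lanczos algorithm [2] and its block versions [3], [4] are attractive for these problems because the work per iteration does not grow. Their weakness is reliability. They use an oblique projection, so the computed eigenvalues need not lie anywhere near the spectrum.

The Hermitian algorithm is much better understood. Yuan, Gu and Li [1] studied it with a Gaussian starting block of arbitrary size $b$. In their analysis, about $r/b$ iterations remove $r$ leading spectral components, and the remaining iterations converge at the Chebyshev rate of what is left. Letting $r$ grow suggests superlinear convergence. Their constant depends on $r$ and is not bounded for general $b$, and they note that the superlinear argument requires infinite dimension.

We show that this picture does not depend on symmetry. For Gaussian starting blocks, the squared rate, the $r/b$ deflation cost and superlinear convergence all hold for the two-sided algorithm. The bounds are finite-dimensional and depend only on the input matrix. Nonnormality affects only the length of the initial phase, through an average of the logarithm of the resolvent norm.

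Section II describes the algorithm and earlier work. Section III states and proves the results. Section IV discusses cost, and Section V concludes.

## II. Background

### A. Preliminaries

All arithmetic is exact. The matrix $A\in\mathbb C^{n\times n}$ has singular values $\sigma_1\ge\dots\ge\sigma_n$. We write $\|\cdot\|$ for the spectral norm, $T$ in a superscript for transposition without conjugation, and
$$\omega(z)=1+\|(z-A)^{-1}\|.$$
The average of $f$ over a circle $\Gamma$ is $\operatorname{mean}_\Gamma f$. The letter $C$ denotes absolute constants that may change between occurrences. The absolute constant $C_0$ in the theorems is chosen last, sufficiently large.

For a compact convex set $S\subset\mathbb C$, let $S_\delta$ be its closed $\delta$-neighborhood. The Green's function $g$ of $S_\delta$ is continuous, zero on $S_\delta$, harmonic elsewhere, and equal to $\log|z|+O(1)$ at infinity. For $S=[-1,1]$ and $\delta\to0$, $e^{g(z)}$ tends to the Chebyshev growth factor $|z+\sqrt{z^2-1}|$. We will use
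$$g(z+a)\le g(z)+|a|/\delta. \tag{1}$$
For $z\in S_\delta$ this follows by comparison with a disc of radius $\delta$ inside $S_\delta$. The maximum principle extends it to all $z$.

Let $\nu$ be the largest dimension of an $A$-invariant subspace on which all geometric multiplicities are at most $b$. No block Krylov space with block size $b$ has dimension above $\nu$. If all geometric multiplicities of $A$ are at most $b$, then $\nu=n$.

### B. The Algorithm

**Algorithm 1** (randomized two-sided block Lanczos). The inputs are $A$, a block size $b$ and an iteration count $q$.

1. Draw independent real standard Gaussian $n\times b$ matrices $X,Y$. Set either $(V,W)=(X,Y)$ or $(V,W)=(X+iY,X-iY)$.
2. Form $K_q=[V,AV,\dots,A^{q-1}V]$ and $L_q=[W,A^TW,\dots,(A^T)^{q-1}W]$.
3. Set $H_q=L_q^TK_q$ and $B_q=H_q^{-1}L_q^TAK_q$.
4. Return the eigenvalues of $B_q$, called *Ritz values*, and the function
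$$F_q(z)=W^TK_q\big(L_q^T(z-A)K_q\big)^{-1}L_q^TV.$$

The function $F_q$ is the matrix Padé approximant at infinity of the transfer function $F(z)=W^T(z-A)^{-1}V$. An implementation computes the same outputs by a three-term recurrence [3].

All our results hold for both choices in step 1. For Hermitian $A$, the second choice gives the ordinary block Lanczos iteration underlying [1], with a complex Gaussian start.

### C. Previous Work

Hermitian convergence theory goes back to Kaniel, Paige and Saad [5]. Random starts were analyzed for large blocks in [6] and for small blocks in [1], [7], [8]. Kressner and Shao [9] recently obtained the sharp gap exponent for small blocks. These analyses construct a good vector in the Krylov space and then use a variational principle. The second step is unavailable for an oblique projection.

For the two-sided algorithm, generic starts are known to avoid exact breakdown [10], [11]. The convergence results of Ye [12], and those for complex Jacobi matrices [13], involve properties of the tridiagonal matrix that the algorithm produces. These are not controlled by $A$ alone. Indeed, a suitable left starting vector can force essentially arbitrary behavior [14]. Recent randomized methods [15], [16] change the projection or the biorthogonalization.

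The closest a priori results come from Padé approximation. The Nuttall–Pommerenke theorem [17] gives superlinear convergence in capacity when the singularities have capacity zero, and Stahl [18] treats branch points. Pointwise convergence can fail even for entire functions [19], and uniform convergence along a subsequence can fail for functions meromorphic in a disc [20]. Dostoglou and Valettas [21] study zeros and poles of Padé approximants to random power series. We know of no published a priori convergence rate for the two-sided block algorithm on general matrices.

Several of our tools have precedents. Lemma III.8 is an elementary form of Kane's strong anticoncentration principle [22]. The derivative identities in Lemma III.9 are of the type found in the multicomponent Toda hierarchy [23]. Circle averages of the resolvent follow Nevanlinna [24], and the reflection step is modeled on Bernstein inequalities for rational functions [25].

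## III. Theoretical Results

### A. Problem Statement

We seek bounds on $F-F_q$ and on the distance from an eigenvalue to the Ritz values.

Choose any compact convex set $S$ to cover the unwanted spectrum. It is a parameter of the analysis only. By shifting and scaling $A$, assume $0\in S\subset\{|z|\le1\}$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues outside $S$, with algebraic multiplicity, and put
$$\chi(z)=\prod_{i=1}^r(1-\lambda_i/z).$$

Fix $0<\delta\le1$ and a failure probability $0<\eta<1$. Let $\mathcal M$ be the supremum of $\operatorname{mean}_\Gamma\log\omega$ over circles $\Gamma$ of radius at least $1$ that enclose $S_{\delta/6}$. These circles may pass through eigenvalues. The initial phase is governed by
$$\Lambda=\log\frac{n(2+\|A\|)}{\delta\eta}+\mathcal M+\frac1b\sum_{i=1}^r\log\Big(1+\frac{|\lambda_i|}{\delta}\Big).$$
Throughout we assume $b(q+2)\le\nu$, so that the Krylov spaces are not yet exhausted.

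### B. Key Results

Algorithm 1 is almost surely well defined, by Lemma III.7 below. Our main theorem places no restriction on $A$. All proofs are in Subsection III-D.

**Theorem III.1.** *Let $q\ge C_0\delta^{-4}\Lambda$. For each $z\notin S_\delta$ that is not an eigenvalue, with probability at least $1-\eta$,*
$$\|F(z)-F_q(z)\|\le\omega(z)^2\,|\chi(z)|^{-2/b}\,e^{-2qg(z)}.$$

Eigenvalues converge at the same rate. Let $\lambda$ be a semisimple eigenvalue of multiplicity $m\le b$. Measure its conditioning and separation by any $M\ge1$ such that
$$\|(z-A)^{-1}\|\le M/|z-\lambda|\qquad\text{for }0<|z-\lambda|\le1/M. \tag{2}$$

**Theorem III.2.** *Suppose that $\operatorname{dist}(\lambda,S)\ge2\delta$, that $q\ge C_0\delta^{-4}(\Lambda+\log M)$, and that*
$$\varepsilon:=e^{-2qg(\lambda)}\prod_{i\le r:\ \lambda_i\ne\lambda}|1-\lambda_i/\lambda|^{-2/b}\le1.$$
*Then, with probability at least $1-\eta$, at least $m$ Ritz values, counted with multiplicity, lie within $\varepsilon$ of $\lambda$.*

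In two common cases $\Lambda$ has a simple bound.

**Corollary III.3** (numerical range). *If $S$ contains the numerical range of $A$, then Theorem III.1 holds with $\chi=1$ and $\Lambda\le C\log(n/(\delta\eta))$.*

**Corollary III.4** (diagonalizable matrices). *If $A$ has an eigenvector matrix with condition number $\kappa$, then both theorems hold with*
$$\Lambda\le C\log\frac{n\kappa(2+\|A\|)}{\delta\eta}+\frac rb\log\Big(1+\frac{\|A\|}{\delta}\Big).$$

Spurious Ritz values are controlled from the first iteration on.

**Theorem III.5.** *Let $q\ge1$. With probability at least $1-\eta$, every circle $\Gamma=\{|z-c|=\rho\}$ satisfies*
$$\sum_{\theta}\log^+\frac{|\theta-c|}{\rho}\le\sum_{\lambda'}\log^+\frac{|\lambda'-c|}{\rho}+b\Big(C\log\frac{n(2+\|A\|)}{\eta}+\operatorname{mean}_\Gamma\log\omega\Big),$$
*where $\theta$ runs over the Ritz values and $\lambda'$ over the eigenvalues of $A$.*

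For example, if the numerical range lies in the unit disc, at most $Cb\log(n/\eta)$ Ritz values have modulus above $3$, however large $q$ is.

Our last result is superlinear convergence. For $s>0$, put
$$\mathcal N(s)=\sum_j\log^+(\sigma_j/s).$$

**Theorem III.6.** *Let $\|A\|\le1$, let $\lambda\neq0$, $m$ and $M$ be as in (2), and let $k$ be the number of eigenvalues of modulus above $|\lambda|/2$. Suppose $0<s\le|\lambda|/16$ and*
$$q\ge C_0\Big(\log\frac n{s\eta}+\Big(1+\frac kb\Big)\log M+\mathcal N(s)\Big). \tag{3}$$
*Then, with probability at least $1-\eta$, at least $m$ Ritz values lie within $(16s/|\lambda|)^{2q}$ of $\lambda$. If $A$ has an eigenvector matrix with condition number at most $M$, then $\mathcal N(s)$ in (3) may be replaced by $\mathcal N(s)/b$.*

As $q$ grows, $s$ may be decreased. For instance, $\sigma_j\le j^{-\tau}$ gives $\mathcal N(s)\le\tau s^{-1/\tau}$. Once $q\ge C_\tau\big(\log(n/\eta)+(1+k/b)\log M+|\lambda|^{-1/\tau}\big)$, the error in the general and the diagonalizable case is therefore at most
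$$\Big(\frac{C_\tau}{|\lambda|\,q^{\tau}}\Big)^{2q}\qquad\text{and}\qquad\Big(\frac{C_\tau}{|\lambda|\,(bq)^{\tau}}\Big)^{2q},$$
respectively. Replacing $\eta$ by $\eta/n$ makes each theorem hold for all admissible $q$ at once.

### C. Intuition

The proof has three steps.

1. A rational function of Gaussian variables rarely has a large logarithmic derivative. We differentiate quantities produced by the algorithm with respect to the starting blocks.
2. One such derivative has the form $PEU$, where the $b\times b$ matrix $E$ is arbitrary. This bounds $\|P\|\,\|U\|$, which is much stronger than a bound on $\|PU\|$. As a result, the Lanczos matrix polynomials behave like the $b$-th roots of their determinants. This is the source of the factor $1/b$.
3. Suppose the Padé error were large on a circle around $S$. The Padé numerator would then grow toward the inside of that circle faster than the maximum principle allows.

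### D. Analysis

Replacing $\eta$ by a fixed fraction of itself changes $\Lambda$ by a bounded factor. We use this when intersecting events.

**Lemma III.7.** *If $bj\le\nu$ and $z$ is not an eigenvalue, then $L_j^T(z-A)^lK_j$ is almost surely invertible for $l=-1,0,1$.*

*Proof.* The determinants are polynomials in $(V,W)$, so it suffices to find one complex pair where they are nonzero. Choose an invariant subspace of dimension $bj$ with all geometric multiplicities at most $b$. A matrix of order $bj$ with this property is similar to the block companion matrix of a monic $b\times b$ matrix polynomial of degree $j$ [26, Thm. 1.7].

Work in the basis in which this companion matrix has identity blocks on its subdiagonal. Let $V$ be the first block of basis vectors, and let $W^T$ read the last block of coordinates. Then $K_j$ is the basis itself, and $H_j$ is block antitriangular with identity blocks on the antidiagonal. Finally, $z-A$ is invertible on the subspace. ∎

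**Matrix polynomials.** For $b\times b$ rational functions $\Psi(x),\Phi(x)$ with no poles on the spectrum, let $\langle\Psi,\Phi\rangle$ be the sum of the residues of $\Psi F\Phi$ at the eigenvalues of $A$. Thus $\langle x^i,x^l\rangle=W^TA^{i+l}V$.

For $bj\le\nu$, Lemma III.7 gives unique monic matrix polynomials $P_j,\tilde P_j$ of degree $j$ with
$$\langle x^i,P_j\rangle=\langle\tilde P_j,x^i\rangle=0\qquad(0\le i<j).$$
For $b(j+1)\le\nu$, define $R_j=F-F_j$ and
$$h_j=\langle\tilde P_j,P_j\rangle,\qquad Q_j(z)=\Big\langle\frac{I}{z-x},P_j\Big\rangle,\qquad \tilde Q_j(z)=\Big\langle\tilde P_j,\frac I{z-x}\Big\rangle.$$
Both $h_j$ and $R_j(z)$ are Schur complements, so
$$\det h_j=\frac{\det H_{j+1}}{\det H_j},\qquad \det R_j(z)=\frac{\det\big(L_{j+1}^T(z-A)^{-1}K_{j+1}\big)}{\det\big(L_j^T(z-A)K_j\big)}. \tag{4}$$
For the second formula, note that $[K_j,(z-A)^{-1}V]$ and $(z-A)^{-1}K_{j+1}$ differ by a change of basis of determinant $\pm1$, and that the same change applies on the left. Both determinants in (4) are almost surely nonzero. Put
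$$U_j=Q_jh_j^{-1},\qquad\tilde U_j=h_j^{-1}\tilde Q_j.$$
The substitution $(A,V,W)\mapsto(A^T,W,V)$ preserves the law of the starting blocks. Up to transposition, it exchanges the quantities with and without tildes.

Write $P_j=\sum_lx^lP_{j,l}$ and $V_j=\sum_lA^lVP_{j,l}$. Then $L_j^TV_j=0$ and $Q_j=W^T(z-A)^{-1}V_j$. It follows that $B_j$ is the block companion matrix of $P_j$, and
$$(z-A)K_j=K_j(z-B_j)-[0,\dots,0,V_j].$$
Multiply on the left by $W^T(z-A)^{-1}$ and on the right by the first block column of $(z-B_j)^{-1}$, whose last block is $P_j(z)^{-1}$. Together with symmetry, this gives
$$R_j=Q_jP_j^{-1}=\tilde P_j^{-1}\tilde Q_j,\qquad d_j:=\det(z-B_j)=\det P_j=\det\tilde P_j. \tag{5}$$

We need two further facts.

- $FP_j-Q_j$ is a matrix polynomial, because $(z^l-A^l)(z-A)^{-1}$ is polynomial in $z$.
- The function $\psi_j:=\det U_j=\det\tilde U_j$ equals $z^{-b(j+1)}(1+O(1/z))$ at infinity, by orthogonality. Moreover, $\psi_j\det(z-A)$ is a polynomial, being a constant multiple of $\det\begin{pmatrix}z-A&V_j\\W^T&0\end{pmatrix}$.

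**Lemma III.8.** *Let $f(V,W)$ be a ratio of complex polynomials of degree at most $2n$, and let $0<p<1$. With probability at least $1-p$, its derivative in every complex direction $(\dot V,\dot W)$ satisfies*
$$|\dot f|\le Cn^6p^{-1}\big(\|\dot V\|+\|\dot W\|\big)\,|f|.$$

*Proof.* Assume $f\not\equiv0$. Fix an entry $y$ of $X$ or $Y$ and condition on the others. As a function of $y$, $f$ has at most $4n$ zeros and poles. Except with probability $4na$, they are all at distance at least $a$ from $y$, and then $|\partial_yf|\le4n|f|/a$. Take $a=p/(8n^3)$ and a union bound over the at most $2n^2$ entries. Each directional derivative is a combination of these partial derivatives, with coefficients of modulus at most $\|\dot V\|+\|\dot W\|$. ∎

The next lemma replaces the variational principle.

**Lemma III.9.** *Let $b(j+1)\le\nu$, $0<p<1$ and $\mathcal T=(n(2+\|A\|)/p)^C$. With probability at least $1-p$, for all $z$ outside the spectrum,*
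$$|\psi_j(z)d_j(z)|^{1/b}\le \mathcal T\omega(z), \tag{6}$$
$$\max\big\{\|\tilde P_{j+1}(z)\|\,\|U_j(z)\|,\ \|P_{j+1}(z)\|\,\|\tilde U_j(z)\|\big\}\le \mathcal T\omega(z). \tag{7}$$
*For each fixed $z$ outside the spectrum, with probability at least $1-p$,*
$$\max\big\{\|(\tilde P_jU_j)(z)^{-1}\|,\ \|(\tilde U_jP_j)(z)^{-1}\|\big\}\le \mathcal T\|z-A\|. \tag{8}$$

*Proof.* Write $\tilde P_{j+1}=x^{j+1}I+Dx^j+\cdots$. Apply Lemma III.8 to $\det h_j$, to $\det H_{j+1}$ and to the entries of $D$. For (8), apply it to $\det R_j(z)$. The degree condition follows from (4) and Cramer's rule. By Markov's inequality we may also assume $\|V\|,\|W\|\le(n/p)^C$.

We differentiate in the directions
$$\dot V=0,\qquad\dot W^T=EW^T\phi(A),$$
where $\|E\|\le1$ and $\phi$ is a scalar rational function. Each of the functions above then satisfies $|\dot f|\le(n/p)^C\|\phi(A)\|\,|f|$. For fixed $\Psi,\Phi$, the derivative of $\langle\Psi,\Phi\rangle$ is $\langle\Psi E\phi,\Phi\rangle$.

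*Proof of (6).* Take $\phi=1/(z-x)$. The derivatives of $P_j$ and $\tilde P_j$ have degree below $j$, so orthogonality gives
$$\dot h_j=\langle\tilde P_jE\phi,P_j\rangle=\tilde P_j(z)EQ_j(z).$$
The logarithmic derivative of $\det h_j$ is therefore $\operatorname{tr}\big(EU_j(z)\tilde P_j(z)\big)$. Since $E$ is arbitrary, $\|U_j\tilde P_j\|\le \mathcal T\omega$. Taking determinants gives (6).

*Proof of (7).* First take $\phi=x$. Each block row of $\dot H_{j+1}$ except the last is $E$ times the next block row of $H_{j+1}$. The last block row is determined by the orthogonality of $\tilde P_{j+1}$. So the only nonzero diagonal block of $\dot H_{j+1}H_{j+1}^{-1}$ is $-ED$. The logarithmic derivative of $\det H_{j+1}$ is thus $-\operatorname{tr}(ED)$, and $\|D\|\le(n/p)^C\|A\|$.

Now take $\phi=1/(z-x)$. Differentiate $\langle\tilde P_{j+1},\Phi\rangle=0$ for a fixed $\Phi$ of degree $j$, and then set $\Phi=P_j$. We have
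$$\frac{\tilde P_{j+1}(x)}{z-x}=\frac{\tilde P_{j+1}(z)}{z-x}-x^jI+(\text{terms of lower degree}),$$
so the result is $(\dot D-E)h_j+\tilde P_{j+1}(z)EQ_j(z)=0$. That is,
$$\tilde P_{j+1}(z)\,E\,U_j(z)=E-\dot D.$$
The right side has norm at most $1+(n/p)^C\omega(z)\|D\|$. The maximum of the norm of the left side over $\|E\|\le1$ is $\|\tilde P_{j+1}(z)\|\,\|U_j(z)\|$.

*Proof of (8).* Put $\Psi=\tilde P_j(z)^{-1}\tilde P_j$ and $\Phi=P_jP_j(z)^{-1}$. By (5) and orthogonality, $R_j(z)=\langle\Psi,\Phi/(z-x)\rangle$. The derivatives $\dot\Psi,\dot\Phi$ vanish at $x=z$. After division by $z-x$ they have degree below $j$, so they contribute nothing to $\dot R_j(z)$. With $\phi=z-x$ we get
$$\dot R_j(z)=\langle\Psi E,\Phi\rangle=\tilde P_j(z)^{-1}Eh_jP_j(z)^{-1}.$$
The logarithmic derivative of $\det R_j(z)$ is therefore $\operatorname{tr}\big(E(\tilde P_jU_j)(z)^{-1}\big)$, and again $E$ is arbitrary.

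The second halves of (7) and (8) follow by symmetry. ∎

*Proof of Theorem III.5.* The function $\psi_jd_{j+1}\det(z-A)$ is a monic polynomial of degree $n$ divisible by $d_{j+1}$. Since $\operatorname{mean}_\Gamma\log|z-a|=\log\rho+\log^+(|a-c|/\rho)$, we obtain
$$\operatorname{mean}_\Gamma\log|\psi_jd_{j+1}|\ge\sum_{d_{j+1}(\theta)=0}\log^+\frac{|\theta-c|}\rho-\sum_{\lambda'}\log^+\frac{|\lambda'-c|}\rho. \tag{9}$$
By (7), $|\psi_jd_{j+1}|\le(\mathcal T\omega)^b$. Take $j=q-1$. ∎

We now prove the central estimate. From here on, $t=\delta^2/100$.

**Lemma III.10.** *If $q\ge C_0\delta^{-4}\Lambda$, then with probability at least $1-\eta$, for all $z\notin S_\delta$,*
$$\|h_q\|^{1/2}\,|(\chi\psi_{q+1})(z)|^{1/b}\le e^{-qt/2-(q+2)g(z)}.$$

*Proof.* Define
$$\varphi=\tfrac12\log\|h_q\|+\tfrac1b\log|\chi\psi_{q+1}|.$$
This function is subharmonic outside $S$ and equals $-(q+2)\log|z|+O(1)$ at infinity. By the maximum principle for $\varphi+(q+2)g$, it suffices to show that $\varphi\le-qt/2$ on $\partial S_\delta$.

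*Step 1: discs.* For an angle $\alpha$, let $w(\alpha)=\max_{z\in S}\operatorname{Re}(ze^{-i\alpha})\in[0,1]$. Consider the disc with
$$\text{center }c=-8e^{i\alpha}/\delta,\qquad\text{radius }\rho=8/\delta+w(\alpha)+\delta/4\le10/\delta.$$
Points of $S$ are within $8/\delta+w(\alpha)+\delta/14$ of $c$, so the disc contains $S_{\delta/6}$. The concentric disc of radius $e^{2t}\rho$ lies in the half-plane $\operatorname{Re}(ze^{-i\alpha})\le w(\alpha)+\delta/2$.

For $z\in\partial S_\delta$, the function $\alpha\mapsto\operatorname{Re}(ze^{-i\alpha})-w(\alpha)$ is $3$-Lipschitz and has maximum $\delta$. Take $\lceil6\pi/\delta\rceil$ equally spaced angles. Then every point of $\partial S_\delta$ satisfies $|z-c|\ge e^{2t}\rho$ for one of the corresponding discs. To each disc attach the circles $\Gamma_1$ and $\Gamma_2$ with center $c$ and radii $\rho$ and $e^t\rho$.

*Step 2: the good event.* Let $\xi(z)$ be the larger of $1$ and the left side of (8) divided by $\|z-A\|$. The tail bound (8) gives $\mathbb E\,\xi(z)^{1/(2C)}\le2\sqrt{n(2+\|A\|)}$. We apply Fubini's theorem, Markov's inequality and the concavity of the logarithm.

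With probability at least $1-\eta$, the following then holds for $j=q-1,q,q+1$: the mean of $\log\xi$ on each of our circles is at most $C\Lambda$, and (6) and (7) hold with $\log \mathcal T\le C\Lambda$. The rest of the argument is deterministic.

*Step 3: reduction to a scalar function.* Fix one disc. On either of its circles, write $f_1\lesssim f_2$ if the mean of $(f_1-f_2)^+$ is at most $C\Lambda$. Write $f_1\approx f_2$ if this holds in both directions. By the definition of $\Lambda$, each of
$$\log\omega,\qquad\log\|F\|,\qquad\log\|z-A\|,\qquad\tfrac1b\log|\chi|$$
is $\lesssim0$. For $F$ we use the bounds on $\|V\|$ and $\|W\|$ included in the event of Lemma III.9.

By (6) and (8), $\frac1b\log|\psi_jd_j|\approx0$. By (7), $\frac1b\log|\psi_jd_{j+1}|\lesssim0$. Our circles enclose $S\ni0$ and have radius at least $1$, so the last sum in (9) is at most $\sum_{i\le r}\log(1+|\lambda_i|)\le b\Lambda$. Hence (9) bounds the mean of $\frac1b\log|\psi_jd_{j+1}|$ below by $-\Lambda$, and this function is also $\approx0$.

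Put $\ell=\frac1b\log|d_q|$. Chaining these relations gives
$$\tfrac1b\log|d_{q+1}|\approx\ell,\qquad\tfrac1b\log|\psi_j|\approx-\ell\quad(j=q-1,q,q+1). \tag{10}$$
The norm of a $b\times b$ matrix is at least the $b$-th root of its absolute determinant. So (7) and (10) give
$$\log\|P_q\|\lesssim\ell,\qquad\log\|\tilde P_q\|\lesssim\ell,\qquad\log\|U_q\|\lesssim-\ell. \tag{11}$$
Since $Q_q=U_qh_q$ and $h_q=(\tilde P_qU_q)^{-1}\tilde P_qQ_q$, we also have
$$\log\|Q_q\|\approx\log\|h_q\|-\ell. \tag{12}$$

*Step 4: moving the zeros.* Use the coordinate $\zeta=(z-c)/(e^t\rho)$. Then $\Gamma_2$ is the unit circle and $\Gamma_1$ is $|\zeta|=e^{-t}$. In $d_q$, replace each factor $\zeta-\theta$ having $|\theta|>e^{-t}$ by $e^t\bar\theta\zeta-e^{-t}$. The resulting polynomial $d_*$ has degree $bq$, and all its zeros lie in $|\zeta|\le e^{-t}$.

Let $u=\frac1b\log|d_*|$. Then $u=\ell$ on $\Gamma_1$ and $u\ge\ell$ on $\Gamma_2$. By (9) on $\Gamma_1$,
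$$\operatorname{mean}_{\Gamma_2}(u-\ell)\le\frac1b\sum_\theta\log^+(e^t|\theta|)\le C\Lambda.$$
Thus (10)–(12) hold with $u$ in place of $\ell$.

*Step 5: reflection.* We claim that
$$\mu:=\log\|h_q\|-2\min_{\Gamma_2}u\le0. \tag{13}$$
Suppose instead that $\mu>0$. On $\Gamma_2$, the matrix polynomial $N=FP_q-Q_q$ satisfies
$$\log\|N\|\lesssim\max\{u,\ \log\|h_q\|-u\}\le u+\mu.$$

The function $u^*(\zeta)=u(1/\bar\zeta)+q\log|\zeta|$ is harmonic on the closed unit disc and equals $u$ on $\Gamma_2$. Since $u$ is subharmonic, $u\le u^*$ inside. The function $\log\|N\|-u^*$ is also subharmonic, and the Poisson kernel at points of $\Gamma_1$ is at most $C/t$. Therefore
$$\log\|N\|\le u^*+\mu+C\Lambda/t\qquad\text{on }\Gamma_1.$$

On $\Gamma_1$ we also have $\log\|FP_q\|\lesssim u\le u^*+\mu$. Using $Q_q=FP_q-N$ and (12), we get
$$\log\|h_q\|-u\lesssim u^*+\mu+C\Lambda/t\qquad\text{on }\Gamma_1.$$
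By the definitions of $\mu$ and $u^*$, this reads
$$2\min_{\Gamma_2}u+qt-C\Lambda/t\ \lesssim\ v(\zeta):=u(\zeta)+u(1/\bar\zeta)\qquad\text{on }\Gamma_1. \tag{14}$$

The function $v$ is harmonic in $e^{-t}<|\zeta|<e^t$, with at worst logarithmic singularities on the boundary. It is therefore the harmonic extension of its boundary values. It is also invariant under $\zeta\mapsto1/\bar\zeta$. So its value at any point of $\Gamma_2$ is an average of its values on $\Gamma_1$. The density of this average is at most twice the Poisson kernel for the exterior of $\Gamma_1$, hence at most $C/t$.

At a minimizer of $u$ on $\Gamma_2$ we have $v=2\min_{\Gamma_2}u$. Averaging (14) against the density for that point gives $qt\le C\Lambda/t$. This contradicts $q\ge C_0\delta^{-4}\Lambda$ and proves (13).

*Step 6: conclusion.* By (10) and (13), $\varphi\lesssim\frac12\log\|h_q\|-u\le0$ on $\Gamma_2$. The function $\varphi+(q+2)\log|\zeta|$ is subharmonic outside $\Gamma_2$, including at infinity. For $|\zeta|\ge e^t$, the Poisson inequality gives
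$$\varphi\le C\Lambda/t-qt\le-qt/2.$$
By Step 1, these regions cover $\partial S_\delta$. ∎

*Proof of Theorem III.1.* Assume Lemma III.10, (7) for $j=q$, and (8) at $z$ for $j=q,q+1$, with $\log \mathcal T\le C\Lambda$. From (7) and from (8) with $j=q+1$,
$$\max\{\|U_q\|,\|\tilde U_q\|\}\le \mathcal T\omega|d_{q+1}|^{-1/b}\le \mathcal T^2\omega\|z-A\|\,|\psi_{q+1}|^{1/b}.$$
Lemma III.10 then gives
$$\|h_q\|^{1/2}\max\{\|U_q\|,\|\tilde U_q\|\}\le \mathcal T^2\omega\|z-A\|\,|\chi|^{-1/b}e^{-qt/2-(q+2)g}. \tag{15}$$
By (5), $R_q=U_qh_q(\tilde U_qP_q)^{-1}\tilde U_q$. Hence
$$\|R_q\|\le \mathcal T^5\|z-A\|^3e^{-qt-4g}\cdot\omega^2|\chi|^{-2/b}e^{-2qg}.$$
Since $S_\delta\subset\{|z|\le2\}$, we have $\|z-A\|\le(2+\|A\|)e^{g(z)}$. The factor before the dot is therefore at most $e^{C\Lambda-qt}\le1$. ∎

*Proof of Theorem III.2.* Put $\Lambda'=\Lambda+\log M$. We begin with two probabilistic observations.

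*Good circles.* Fix an annulus $\rho\le|z-\lambda|\le2\rho$ with $\rho\le1/2$. We claim that, with probability at least $1-\eta$, it contains a concentric circle on the whole of which the left side of (8) is at most $e^{C\Lambda}$.

The nonzero entries of the two inverses in (8) are rational in $z$, with at most $n^C$ zeros and poles in total. Some concentric circle stays at distance $\rho n^{-C}$ from these points and from the boundary of the annulus. For a larger constant $C'$, the modulus of each entry then varies by at most a factor $2$ on any disc of radius $\rho n^{-C'}$ centered on this circle.

Take $p=\eta n^{-2C'}/4$ in (8). By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ the part of the annulus where (8) fails has smaller area than such a disc. So each such disc contains a point where (8) holds. This proves the claim.

*The residue.* Let $\Pi$ be the spectral projector of $\lambda$, and let $Z=W^T\Pi V$. Write its thin singular value decomposition as $\Pi=O_1\Sigma O_2^T$. The nonzero singular values of a projector are at least $1$, so
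$$\sigma_m(Z)\ge\sigma_m(W^TO_1)\,\sigma_m(V^TO_2).$$
Each of the last two matrices has independent Gaussian rows. Among its first $m$ rows, a given row is within distance $a$ of the span of the others with probability at most $2a$. Hence, with probability at least $1-\eta$, $Z$ has rank $m$ and its pseudoinverse satisfies $\|Z^+\|\le(n/\eta)^C$.

*Locating the Ritz values.* Put $\rho_0=\delta/(4nM)$, and take a good circle for $j=q+1$ with radius in $[\rho_0,2\rho_0]$. By (2), all other eigenvalues are at distance at least $1/M$ from $\lambda$. On this circle:

- $\omega$, $\|z-A\|$ and $|1-\lambda/z|^{-m/b}$ are at most $e^{C\Lambda'}$;
- the product of the other factors of $\chi$ has modulus within a constant factor of its modulus at $\lambda$;
- $qg(z)\ge qg(\lambda)-1$, by (1).

The derivation of (15) therefore bounds its left side on this circle by
$$a:=e^{C\Lambda'-qt/2}\varepsilon^{1/2}.$$
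Both $(z-\lambda)U_q$ and $(z-\lambda)\tilde U_q$ are analytic inside, and the residue of $Q_q$ at $\lambda$ is $ZP_q(\lambda)$. By the maximum principle,
$$\|ZP_q(\lambda)\|\le a\|h_q\|^{1/2},\qquad\|\tilde U_q(z)\|\le\frac{a\|h_q\|^{-1/2}}{|z-\lambda|}\quad(0<|z-\lambda|\le\rho_0).$$

Next take a good circle for $j=q$ with radius in $[\varepsilon\rho_0/2,\varepsilon\rho_0]$. Let $\Delta=Z^+ZP_q(\lambda)$. Since $P_q^{-1}=(\tilde U_qP_q)^{-1}\tilde U_q$, on this circle
$$\|\Delta\|\,\|P_q(z)^{-1}\|\le e^{C\Lambda'}a^2/\varepsilon\le e^{C\Lambda'-qt}<1.$$
So $\det(P_q-y\Delta)$ has no zero on the circle for $0\le y\le1$. By the argument principle, $d_q$ and $\det(P_q-\Delta)$ have equally many zeros inside.

The matrix $P_q(\lambda)-\Delta=(I-Z^+Z)P_q(\lambda)$ has rank at most $b-m$. Hence $\det(P_q-\Delta)$ vanishes to order at least $m$ at $\lambda$, and $d_q$ has at least $m$ zeros within $\varepsilon$ of $\lambda$. ∎

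*Proof of the corollaries.* If $S$ contains the numerical range, then $r=0$, $\|A\|\le2$ and $\|(z-A)^{-1}\|\le1/\operatorname{dist}(z,S)$. So $\mathcal M\le\log(1+6/\delta)$.

In the diagonalizable case, $\omega^{1/2}\le1+\kappa^{1/2}\sum_{\lambda'}|z-\lambda'|^{-1/2}$. On any circle of radius at least $1$, the right side has mean at most $Cn\kappa^{1/2}$. Concavity of the logarithm gives $\mathcal M\le\log(Cn^2\kappa)$. ∎

*Proof of Theorem III.6.* Apply Theorem III.2 to $A'=A/(4s)$, with $S$ the unit disc and $\delta=1$. At the eigenvalue $\lambda/(4s)$ we have $e^{-g}=8s/|\lambda|$, and (2) still holds with the same $M$.

Let $\lambda_1,\dots,\lambda_r$ now denote the eigenvalues of $A$ with modulus above $4s$. Weyl's inequality $\prod_{i\le r}|\lambda_i|\le\prod_{i\le r}\sigma_i$ gives
$$r\le\mathcal N(s),\qquad\sum_{i\le r}\log\Big(1+\frac{|\lambda_i|}{4s}\Big)\le\mathcal N(s).$$

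To bound $\mathcal M$, split $A'=A_0+A_1$, where $A_1$ contains the singular components with $\sigma_j>2s$. Then $\|A_0\|\le1/2$. For $|z|\ge1$, put $G(z)=I-(z-A_0)^{-1}A_1$. Its $j$-th singular value is at most $1+\sigma_j/(2s)\le\sigma_j/s$ when $\sigma_j>2s$, and at most $1$ otherwise. So both $|\det G|$ and $|\det G|\,\|G^{-1}\|$ are at most $e^{\mathcal N(s)}$, and
$$1+\|(z-A')^{-1}\|\le3e^{\mathcal N(s)}/|\det G(z)|.$$
The function $\det G$ is analytic outside the unit disc and equals $1$ at infinity. Hence $\log|\det G|$ has nonnegative mean on every enclosing circle, and $\mathcal M\le\mathcal N(s)+\log3$. In the diagonalizable case we use $\mathcal M\le\log(Cn^2M)$ instead.

In either case, the assumed form of (3) implies the iteration condition of Theorem III.2.

Finally, for $\lambda_i\ne\lambda$, the factor $|1-\lambda_i/\lambda|^{-1}$ is at most $2$ if $|\lambda_i|\le|\lambda|/2$, and at most $M$ otherwise. Therefore
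$$\varepsilon\le(2^rM^k)^{2/b}(8s/|\lambda|)^{2q}\le(16s/|\lambda|)^{2q}\le1.$$
Returning to $A$ multiplies distances by $4s<1$. ∎

## IV. Computational Complexity

The three-term recurrence uses at most $2bq$ products with $A$ or $A^T$, $O(nb^2q)$ further operations, and $O(b)$ stored vectors of length $n$. Block Arnoldi at the same depth uses $bq$ products, $O(nb^2q^2)$ further operations, and $O(bq)$ stored vectors. Both then solve an eigenvalue problem of order $bq$.

Corollary III.4 also indicates how to choose the block size. For fixed $\delta$ and $\|A\|$, the initial phase costs
$$O\big(r+b\log(n\kappa/\eta)\big)\ \text{ products in }\ O\big(r/b+\log(n\kappa/\eta)\big)\ \text{ iterations}.$$
Raising $b$ up to about $r/\log(n\kappa/\eta)$ thus lowers the bound on iterations proportionally, while the bound on products changes only by a constant factor. We report no numerical experiments.

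## V. Conclusions

With Gaussian starting blocks, the two-sided block Lanczos algorithm has an a priori convergence theory parallel to the Hermitian one. The rate is squared, the deflation cost is divided by the block size, and decaying singular values give superlinear convergence.

Three limitations remain. We do not claim that the factor $\delta^{-4}$ in the initial phase is optimal. The bounds say nothing at points inside $S_\delta$. The analysis also assumes exact arithmetic, and a finite-precision version is left open.
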